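# Thresholds for the Existence of Anchor Vectors in Language Models with Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Lee and Ge (2023) observed that the log partition function of a language model becomes almost linear in the hidden representation once the $k$ largest logits are removed. They called its slope the *anchor vector*, based a transfer guarantee on it, and asked why it exists. We answer this question for a dictionary of $n$ independent Gaussian vectors in $\mathbb R^d$, with any mean and any nonsingular covariance. The encoder is arbitrary and may depend on the dictionary.

Let $L=\log(n/d)\to\infty$ with $d\gg L^2$, let $k\le n/2$, and suppose the logits have standard deviation $\beta\sqrt{2L}$ over the vocabulary in every context. For $\beta<1$, an anchor valid for all such contexts appears at a sharp threshold $k=\kappa(\beta)d/L$, with an explicit constant. For $\beta>1$, it exists if and only if $k\gg d\log L$. We also determine the error when the standard deviation varies between contexts, and prove a mean-square bound for arbitrary dictionaries when the representations satisfy a Poincaré inequality.

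## 1 Introduction

A linear head on a pre-trained language model sees logits, while the pre-training loss controls only probabilities. The two differ by the log partition function, a nonlinear function of the representation. Wu et al. [2023] showed that this gap can make a model with optimal loss useless for a downstream task.

They also found a way in which real models close the gap. After the top logits are deleted, the remaining *bulk* has a nearly linear log partition function. In four of their seven models, the squared error of the linear fit falls by a factor of several hundred as the number of deleted words grows from 0 to 10,000. Their transfer theorem assumes such a fit on every input, and they left its cause open. We study the following question:

> *Why does removing the top words create an anchor vector, and **how many** words must be removed for it to work on **every** input?*

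The available explanation is the self-normalization lemma of Arora et al. [2016]. It concerns a context vector drawn independently of the dictionary. A trained encoder is far from independent, since its purpose is to point at the likely words. The difficulty is to control all the directions it could choose.

### 1.1 Our contributions

We keep the encoder as a black box and give the dictionary a Gaussian law. The *scale* of a context is the standard deviation of its logits under that law.

- **Thresholds (Theorem 4).** At fixed scale $\beta\sqrt{2L}$, with $L\to\infty$ and $d\gg L^2$, we determine when the uniform anchor error tends to zero for every $\beta\ne1$. For $\beta<1$, the error drops from order $L$ to $o(1)$ as $k$ crosses $\kappa(\beta)d/L$. For $\beta>1$, the threshold has the larger order $d\log L$.
- **No isotropic dictionary does much better (Theorem 1).** In the same regime, every centered isotropic dictionary with equal norms needs $k=\Omega(d/L)$.
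- **A formula for the remaining error (Theorem 2, Corollary 1).** For $k$ large enough, the bulk log partition function is close to a linear term plus an explicit function of the scale, for all representations at once. Removing a suitable fraction of the vocabulary cancels the first-order effect of a varying scale. The formula also tolerates limited adversarial training of the dictionary.
- **Arbitrary dictionaries (Theorem 3).** If the representations satisfy a Poincaré inequality, the mean squared error, averaged over $k$, is controlled by the dictionary's top singular value.

Above the threshold, a student with a Gaussian dictionary and fixed scale therefore needs no anchor assumption for transfer (Corollary 2).

### 1.2 Related works

**Partition functions and transfer.** Arora et al. [2016] prove concentration of the untrimmed partition function for most context vectors. Saunshi et al. [2021] use a quadratic model of its logarithm, and Andreas et al. [2015] study the cost of enforcing self-normalization. These works do not give uniform guarantees after trimming. Nielsen et al. [2025, 2026] study when close output distributions imply similar representations. Zucchet et al. [2026] show that random output weights can represent $k$-sparse distributions in dimension of order $k\log(n/k)$, which is consistent with the order of our first threshold.

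**Projections of random point sets.** Most projections of a well-spread point set are nearly Gaussian [Diaconis and Freedman, 1984]. For a Gaussian sample with $n\gg d$, all of them are [Bickel et al., 2018]. This contains the idea behind Theorem 2 when $k$ is proportional to $n$. Our thresholds lie far out in the tail, where that approximation gives no information. The change at $\beta=1$ is analogous to freezing in the random energy model [Derrida, 1981]. Counting points in the fullest cap is related to list decoding of random codes [Guruswami et al., 2021].

**Techniques.** Our lower bounds for Gaussian dictionaries combine a second moment with concentration, an idea due to Frieze [1990]. Theorem 3 is in the spirit of Bobkov and Götze [2010], who apply Poincaré inequalities to empirical distributions.

## 2 Problem setup

**Notations.** We write $\varphi$ for the standard normal density, $\bar\Phi$ for its upper tail, and $\lambda=\varphi/\bar\Phi$. "With high probability" (whp) means with probability tending to one.

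**Bulk partition function.** A model has a dictionary $v_1,\dots,v_n\in\mathbb R^d$ and an encoder $x\mapsto h(x)$. Its logits are $z_j=\langle h,v_j\rangle$. Removing the $k$ largest leaves
$$Z_k(h)=\min_{|S|=k}\sum_{j\notin S}e^{z_j},\qquad G_k=\log Z_k .$$
The bulk probability is $Z_k/Z_0$.

**Definition 1.** The *anchor error* on a set $\mathcal H$ of representations is
$$\mathcal E_k(\mathcal H)=\inf_{w,c}\ \sup_{h\in\mathcal H}|G_k(h)-\langle h,w\rangle-c|.$$

Wu et al. have no intercept $c$, but it can be absorbed into the thresholds of their downstream head. A bound on $\mathcal E_k(\mathcal H)$ covers every encoder with values in $\mathcal H$.

**Assumption 1 (Gaussian dictionary).** $v_j=v_0+\Sigma^{1/2}g_j$, where the $g_j$ are independent $N(0,I_d)$ vectors and $\Sigma\succ0$.

The scale of $h$ is $s(h)=\|\Sigma^{1/2}h\|$, and $\mathcal H_s=\{h:s(h)=s\}$. For example, a representation of fixed norm has fixed scale when $\Sigma$ is scalar.

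Wu et al. found that dictionaries lie in a cone, have a few dominant singular values, and have widely varying partition functions. All three findings are compatible with Assumption 1.

**Assumption 2 (Asymptotic regime).** $L=\log(n/d)\to\infty$, $d/L^2\to\infty$, and $s=\beta\sqrt{2L}$ for a fixed $\beta>0$.

## 3 Cases when an anchor vector cannot exist

An encoder can lift $m$ words by pointing at their sum. If $m$ exceeds $k$, some lifted words remain in the bulk and can dominate it. This needs no randomness.

**Theorem 1.** *Under Assumption 2, there is $\kappa_0=\kappa_0(\beta)>0$ such that the following holds for large $n$. If*
$$\sum_jv_j=0,\qquad \|v_j\|^2=d\ \text{ for all }j,\qquad \frac1n\sum_jv_jv_j^\top=I,$$
*then $\mathcal E_k(\{\|h\|=s\})\ge L$ for every $k\le\kappa_0d/L$.*

The proof is in Appendix A. In particular, deleting a bounded number of words never gives a uniform anchor for these dictionaries.

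## 4 A formula for the bulk partition function

### 4.1 Gaussian dictionaries

For $\alpha=\bar\Phi(t)$, define
$$\psi_\alpha(s)=\log\int_{-\infty}^te^{sy}\varphi(y)\,dy=\frac{s^2}2+\log\bar\Phi(s-t).$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds. Let $1\le k\le n/2$, $\ell=\log(en/k)$ and $0<\delta\le1/10$, with $\delta^2k\ge Cd\log(\ell/\delta)$. With probability at least $1-2e^{-d}$, every $h\in\mathbb R^d$ satisfies*
$$\big|G_k(h)-\langle h,v_0\rangle-\log n-\psi_{k/n}(s(h))\big|\le C\delta\Big(1+\frac{s(h)}{\sqrt\ell}\Big).\tag{1}$$
*On the same event, (1) holds for every dictionary $v_0+\Sigma^{1/2}(g_j+w_j)$ such that the matrix with rows $w_j$, after deletion of at most $\delta k$ rows, has operator norm at most $\delta^{3/2}\sqrt{k/\ell}$.*

So the anchor is the mean word vector, and the remaining nonlinearity is a function of the scale alone. The last sentence allows training to place $\delta k$ words anywhere. For fixed $\delta$ and $k/n$, it also allows the other words to move by a constant fraction of their typical whitened length, provided the movement is spread over directions.

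**Corollary 1 (Varying scale).** *Let $\mathcal H=\{h:s_0\le s(h)\le s_1\}$, and let $\Omega_\alpha$ be half the oscillation of $\psi_\alpha$ on $[s_0,s_1]$. On the event of Theorem 2,*
$$|\mathcal E_k(\mathcal H)-\Omega_{k/n}|\le C\delta(1+s_1/\sqrt\ell).$$
*Moreover:*

1. *If $s_0\ge1$, there is $\alpha\in(0.15,0.5)$ with $\Omega_\alpha\le\frac1{16}(s_1/s_0-1)^2$.*
2. *If $\alpha=\bar\Phi(t)$ and $\bar\Phi(s_1-t)\ge p_b$, then $\Omega_\alpha\ge\frac12(s_1-s_0)\big(s_0-\sqrt{2\log(1/p_b)}\big)$.*

As $\alpha\to0$, we have $\Omega_\alpha\to(s_1^2-s_0^2)/4$. By part 1, suitable trimming reduces this to at most $1/16$ when the scale varies by a factor of two, however large it is.

Part 2 gives the price. The quantity $\bar\Phi(s-t)$ is the population value of the bulk probability. At large scales, an anchor that tolerates a varying scale must use an improbable bulk.

### 4.2 Comparison with the published measurements

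This subsection is a heuristic check, not a proof. If the scale stays near $\bar s$, then (1) suggests a mean squared error proportional to $\psi_{k/n}'(\bar s)^2$. Below we take $n=50257$ and the illustrative value $\bar s=3$. The measurements come from Table 2 of Wu et al., and each row is normalized at $k=1000$.

| $k$ | 10 | 100 | 1000 | 10000 |
|---|---|---|---|---|
| Formula | 2.7 | 2.0 | 1 | 0.10 |
| GPT-2 Large | 4.1 | 2.3 | 1 | 0.07 |
| GPT-2 XL | 4.4 | 2.3 | 1 | 0.07 |
| OPT-125M | 8.6 | 3.8 | 1 | 0.05 |
| OPT-1.3B | 8.4 | 3.4 | 1 | 0.05 |

For $k\ge100$, the agreement is within a factor of about two. These sizes are outside the hypotheses of Theorem 2, and the other three models have error floors that the formula does not explain. The formula also predicts that the error reaches a minimum, near $k=0.38n$ for this $\bar s$, and then rises again.

### 4.3 Arbitrary dictionaries

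Randomness can be moved from the dictionary to the contexts. Let $\bar v$ be the mean word vector, and let $\bar V$ have rows $v_j-\bar v$.

**Theorem 3.** *Fix any dictionary. Suppose $h$ has a density and finite variance, and satisfies $\operatorname{Var}f(h)\le C_P\,\mathbb E\|\nabla f(h)\|^2$ for all Lipschitz $f$. For $1\le K<n/2$,*
$$\frac1K\sum_{k=K}^{2K-1}\operatorname{Var}\big(G_k(h)-\langle h,\bar v\rangle\big)\le\frac{C_P\|\bar V\|_{\rm op}^2}{K}\ \mathbb E\log\frac{Z_K(h)}{Z_{2K}(h)}.$$

If doubling $K$ changes the bulk probability by a bounded factor, the average error therefore decays like $1/K$. The proofs for this section are in Appendix B.

## 5 Thresholds for the anchor vector and performance transfer

### 5.1 Main theorem and interpretations

For $0<\beta<1$, let $\xi_\beta>1$ and $\kappa(\beta)$ be defined by
$$\frac{1+\log\xi_\beta}{\xi_\beta}=\Big(\frac{1-\beta^2}{1+\beta^2}\Big)^2,\qquad\kappa(\beta)=\frac{2\beta^2\xi_\beta}{(1+\beta^2)^2}.$$

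**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $k=k(n)\le n/2$ and $\mathcal E=\mathcal E_k(\mathcal H_s)$.*

*(a) Let $\beta<1$ and fix $\eta\in(0,1)$. If $k\ge(1+\eta)\kappa(\beta)d/L$, then $\mathcal E\to0$ in probability. If $k\le(1-\eta)\kappa(\beta)d/L$, then $\mathcal E\ge cL$ whp, where $c=c(\beta,\eta)>0$.*

*(b) Let $\beta>1$. If $k/(d\log L)\to\infty$, then $\mathcal E\to0$ in probability. If $k\le Kd\log L$ for a fixed $K$, then $\mathcal E\ge c$ whp, where $c=c(\beta,K)>0$.*

*In both positive cases, $v_0$ serves as the anchor vector.*

The proof is in Appendix C. The two thresholds have different causes.

**Small scale.** The bulk sum comes from so many words that the encoder cannot alter it diffusely. The encoder can, however, lift a few words high enough to outweigh the rest. The number $\kappa(\beta)d/L$ is the most it can lift together. Just above the threshold, a typical direction still has almost all its probability in the bulk.

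**Large scale.** The bulk sum comes from about $k$ words next to the cutoff, whose count fluctuates by a fraction $k^{-1/2}$. The encoder can search $L^{\Theta(d)}$ nearly independent directions for a large fluctuation. It finds one of constant size unless $k\gg d\log L$.

### 5.2 Transfer without an anchor assumption on the student

Let the ground truth have logits $z^*_j$, representation $h^*$, and bulk log partition function $G_k^*$. With $\sigma$ the ReLU and $J$ a set of words, the task of Wu et al. is the sign of
$$f^*=\sum_{j\in J}a_j\sigma\big(z_j^*-\langle h^*,v_0^*\rangle-b_j\big).$$
Fix $\Gamma\in(0,8]$. We keep their conditions on the task:

- The input distributions satisfy $p_{\rm pre}\ge\mu\,p_{\rm DS}$.
- On downstream inputs, $|f^*|\ge\Gamma\sum_j|a_j|>0$.
- On those inputs, the true bulk probability is at least $p_b$, and $|G^*_k-\langle h^*,v_0^*\rangle|\le\Gamma/4$.

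Put $\tau=\min(1,\min_je^{b_j})$.

**Corollary 2.** *Let the student's dictionary and $k$ satisfy either positive case of Theorem 4. Whp there is a constant $c$ with the following property. For every such task and every encoder with values in $\mathcal H_s$ and average pre-training KL divergence $\epsilon_{\rm KL}$, the head $f=\sum_ja_j\sigma(z_j-\langle h,v_0\rangle-c-b_j)$ has classification error at most*
$$\frac{256\,\epsilon_{\rm KL}}{\mu\,\tau\,p_b\,\Gamma^2}.$$

Appendix E adapts the argument of Wu et al. The point of the corollary is that the student's uniform anchor is now proved.

## 6 Conclusions, limitations and future work

For a Gaussian dictionary, an anchor vector does not have to be learned. At fixed scale, it appears once we remove the words that the encoder can control, and Theorem 4 counts them. When the scale varies, the error is governed by one explicit function.

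We have not shown that gradient descent produces dictionaries of this kind. Theorem 2 permits only limited training of the dictionary, and Theorem 3 needs concentrated representations. Real sorted logits are reported to follow a Zipf-like profile [Narashiman et al., 2026], so the Gaussian model is an idealization. Our lower bounds concern the worst encoder, and a particular one may do better. The critical case $\beta=1$ remains open.

## A Proof of Theorem 1

An affine function has the same sum on every antipodal pair. So for unit vectors $u,u'$, the anchor error on the sphere of radius $s$ satisfies
$$4\mathcal E_k\ge G_k(su)+G_k(-su)-G_k(su')-G_k(-su').\tag{2}$$

Let $S$ be a uniformly random set of $m=\lfloor8\kappa_0d/L\rfloor$ words, and let $w=\sum_{j\in S}v_j$. Then $\mathbb E\|w\|^2\le md$.

Given $j\in S$, the quantity $\langle v_j,w\rangle-d$ is a sum of $m-1$ terms sampled without replacement. The terms have mean $-d/(n-1)$ and mean square at most $2d$, so the sum has second moment at most $3md$. Hence $\Pr[\langle v_j,w\rangle<d/2\mid j\in S]\le12m/d=o(1)$.

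By Markov's inequality, some $S$ has $\|w\|^2\le4md$ and at least $m/2$ words with $\langle v_j,w\rangle\ge d/2$. These words have projection at least $\frac14\sqrt{d/m}$ on $u=w/\|w\|$. At least $m/4$ of them survive trimming, so
$$G_k(su)\ge\log n+\Big(\frac{\beta}{8\sqrt{\kappa_0}}-1-o(1)\Big)L.$$

At least $3n/4$ words have $|\langle u,v_j\rangle|\le2$, so $G_k(-su)\ge\log(n/2)-2s$. A uniformly random unit vector $u'$ satisfies $\mathbb Ee^{s\langle u',v_j\rangle}\le e^{s^2/2}$. Thus some $u'$ has $G_k(\pm su')\le\log(2n)+\beta^2L$. Substituting in (2) and taking $\kappa_0$ small finishes the proof. ∎

## B Proofs for Section 4

Under Assumption 1, we subtract $\langle h,v_0\rangle$ and replace $h$ by $\Sigma^{1/2}h$. This reduces every claim to the case $v_j=g_j$ and $s(h)=\|h\|$. Constants $C,c$ may change between occurrences.

We use the following standard facts.

- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $x$, in a given direction, with probability at most $e^{-x^2/2}$.
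- An $m\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt m+\sqrt d$.
- For $\xi>1$, $\Pr[\chi^2_d\ge\xi d]\le e^{-dI(\xi)}$, where $I(\xi)=(\xi-1-\log\xi)/2$.
- For $\rho<1$, the unit sphere has a $\rho$-net of size at most $(3/\rho)^d$. Independent uniform unit vectors satisfy $\Pr[|\langle u,u'\rangle|>1-\epsilon]\le(2\epsilon)^{(d-1)/2}$.
- The function $\lambda$ increases from $0$ to $\infty$, and $x_+\le\lambda(x)\le x_++1$.

Differentiating the definition of $\psi$ gives
$$\partial_s\psi_\alpha=s-\lambda(s-t),\qquad-\alpha\,\partial_\alpha\psi_\alpha=\alpha e^{st-\psi_\alpha(s)}=\frac{\lambda(s-t)}{\lambda(t)}.\tag{3}$$
For $\alpha\le3/4$, we have $t\ge-1$ and $\lambda(t)\ge c\sqrt{\log(e/\alpha)}$. The last ratio in (3) is then at most $C(1+s/\sqrt{\log(e/\alpha)})$.

**Lemma 1.** *If $z'_j\le z_j+a$ for all but $m$ indices and $k+m<n$, then $G_{k+m}(z')\le G_k(z)+a$.*

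*Proof.* Delete the exceptional indices together with the $k$ largest coordinates of $z$. ∎

For a unit vector $u$, let $N(y)=\#\{j:\langle u,g_j\rangle>y\}$. For $s>0$,
$$Z_k(su)=\int se^{sy}(N(y)-k)_+\,dy,\qquad e^{\psi_\alpha(s)}=\int se^{sy}(\bar\Phi(y)-\alpha)_+\,dy.\tag{4}$$

**Lemma 2.** *Fix a unit vector $u$ and $0<\delta\le1/10$.*

*(i) For each $y_0$, with probability at least $1-2e^{-\delta^2n\bar\Phi(y_0)/3}$, every $y\le y_0$ satisfies $|N(y)/(n\bar\Phi(y))-1|\le\delta$.*

*(ii) Let $1\le k\le n/2$. With probability at least $1-2e^{-\delta^2k/12}$, all $s\ge0$ and all integers $k'$ with $|k'-k|\le3\delta k$ satisfy*
$$|G_{k'}(su)-\log n-\psi_{k/n}(s)|\le C\delta(1+s/\sqrt\ell).$$

*Proof.* Part (i) is classical [Wellner, 1978]. The ratio $N(y)/\bar\Phi(y)$ is a martingale in $y$. Doob's inequality for its exponential gives the binomial Chernoff bound at $y_0$.

For (ii), take $n\bar\Phi(y_0)=k/4$. On the event in (i),
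$$((1-\delta)n\bar\Phi(y)-k')_+\le(N(y)-k')_+\le((1+\delta)n\bar\Phi(y)-k')_+$$
for all $y$, since all three terms vanish for $y>y_0$. By (4), $Z_{k'}(su)$ lies between the two numbers $(1\pm\delta)n\exp\psi_{k'/((1\pm\delta)n)}(s)$. The two fractions in the subscript are at most $3/4$ and are within a factor $e^{C\delta}$ of $k/n$. Now apply (3). The case $s=0$ follows by continuity. ∎

**Proof of Theorem 2.** Let $m=\lceil\delta k\rceil\ge d$. By a union bound over $m$-subsets, with probability at least $1-e^{-d}$, every $m$ rows of $(g_j)$ form a matrix of norm at most $A\sqrt m$, where $A=C\sqrt{\ell+\log(1/\delta)}$. On this event, for every unit vector $e$, fewer than $m$ words have $|\langle e,g_j\rangle|>A$.

Take a net of radius $\delta/(A\sqrt\ell)$. It has at most $(\ell/\delta)^{Cd}$ points. By the hypothesis on $k$, Lemma 2(ii) holds at all of them with probability at least $1-e^{-d}$.

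Let $u$ be any unit vector and $u_0$ its nearest net point. At most $\delta k$ words have $|\langle u-u_0,g_j\rangle|>\delta/\sqrt\ell$. By the condition on the perturbation, at most $2\delta k$ words have $|\langle u,w_j\rangle|>\delta/\sqrt\ell$. So the perturbed logits at $su$ and the original logits at $su_0$ differ by at most $2s\delta/\sqrt\ell$, apart from at most $3\delta k$ words. Applying Lemma 1 in both directions, and then Lemma 2(ii), gives (1). ∎

**Proof of Corollary 1.** The function $\psi_{k/n}(s(h))$ is even, so its best affine approximation on $\mathcal H$ is a constant. With (1), this proves the first claim.

For part 1, let $Y\sim N(0,1)$ and $r(x)=\lambda(x)-x=\mathbb E[Y-x\mid Y>x]$. The conditional variance is $V(x)=1-\lambda(x)r(x)=-r'(x)\ge0$. Thus $r$ decreases and $r\le1/\lambda$. Also,
$$\mathbb E[(Y-x)^2\mid Y>x]=\frac2{\bar\Phi(x)}\int_x^\infty\bar\Phi(y)r(y)\,dy\le2r(x)^2.$$
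It follows that $\psi_\alpha''(s)=V(s-t)\le\lambda(s-t)^{-2}$.

Let $s_c=(s_0+s_1)/2$, and choose $t$ with $\lambda(s_c-t)=s_c$. Then $\psi'_\alpha(s_c)=0$ and $t=r(s_c-t)\in(0,1]$, so $\alpha\in(0.15,0.5)$.

For $s\le s_c$, convexity gives $\psi_\alpha'(s)\le0$, that is, $\lambda(s-t)\ge s$. For $s\ge s_c$, monotonicity gives $\lambda(s-t)\ge s_c$. Hence $0\le\psi_\alpha''\le s_0^{-2}$ on $[s_0,s_1]$, and the oscillation is at most $(s_1-s_0)^2/(8s_0^2)$.

For part 2, Jensen's inequality gives $e^{\lambda(x)^2}\le\mathbb E[e^{\lambda(x)Y}\mid Y>x]\le e^{\lambda(x)^2/2}/\bar\Phi(x)$. By (3), $\psi'_\alpha\ge s_0-\sqrt{2\log(1/p_b)}$ on $[s_0,s_1]$. Integrating gives the claim. ∎

**Proof of Theorem 3.** The function $G_k$ is a minimum of finitely many smooth Lipschitz functions. Almost everywhere, its gradient is $\sum_j\pi_jv_j$, where $\pi$ is the softmax distribution on the bulk. Moreover,
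$$\|\pi\|_2^2\le\max_j\pi_j=1-Z_{k+1}/Z_k\le G_k-G_{k+1}.$$
Therefore $\|\nabla G_k-\bar v\|^2\le\|\bar V\|^2_{\rm op}(G_k-G_{k+1})$. Apply the Poincaré inequality and sum over $k$. The sum telescopes. ∎

## C Proof of the main theorem

We again take $v_j=g_j$. We need two lemmas, whose proofs are in Appendix D.

**Lemma 3.** *Let $X\ge0$ be a function of the dictionary with $\mathbb EX\ge1/2$ and $\mathbb EX^2\le e^M$, where $M\to\infty$. Whp the dictionary is within Frobenius distance $4\sqrt M$ of one on which $X>0$.*

**Lemma 4.** *Suppose Assumption 2 holds. Fix $\kappa,\theta>0$ with $\kappa\theta>1$, and let $m=(1+o(1))\kappa d/L$ be an integer.*

*(i) If $I(\kappa\theta)>\kappa$, then whp no unit vector has $m$ words with projection at least $\sqrt{\theta L}$.*

*(ii) If $I(\kappa\theta)<\kappa$, then whp some unit vector has $(1-o(1))m$ words with projection at least $(1-o(1))\sqrt{\theta L}$.*

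By passing to subsequences, we may treat the ranges of $k$ below separately.

**Step 1: large $k$, for any $\beta$.** Suppose $x=k/d$ satisfies $x/\log L\to\infty$. Theorem 2 applies with $\delta^2=C\log(Lx)/x\to0$ and gives error $O(\delta(1+\sqrt{L/\ell}))$. If $x\le e^{L/2}$, then $\ell\ge L/2$. Otherwise $\delta^2L\to0$. In both cases the error vanishes, which proves the positive part of (b).

Put $k_1=\lceil dL\rceil$. Its cutoff is $t=(1+o(1))\sqrt{2L}$. By the above, whp and uniformly over unit $u$,
$$G_{k_1}(su)\ge\log n-2,\qquad\text{and if }\beta<1,\quad G_{k_1}(su)=\log n+\beta^2L+o(1).\tag{5}$$
For a fixed unit vector $u'$, Markov's inequality applied to $Z_0$ gives, whp,
$$G_k(\pm su')\le\log n+\beta^2L+\log L.\tag{6}$$

**Step 2: part (a).** Let $\theta_*=(1+\beta^2)^2/(2\beta^2)$, so that
$$\log d+s\sqrt{\theta_*L}=\log n+\beta^2L.\tag{7}$$
The ratio $I(\xi)/\xi=\frac12\big(1-\frac{1+\log\xi}\xi\big)$ increases on $\xi>1$ and equals $1/\theta_*$ at $\xi_\beta=\kappa(\beta)\theta_*$. Thus, for $\kappa\theta_*>1$, the difference $I(\kappa\theta_*)-\kappa$ has the sign of $\kappa-\kappa(\beta)$.

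*Above the threshold.* By Step 1, we may assume $k\le k_1$. Take $\kappa=(1+\eta)\kappa(\beta)$. By continuity, Lemma 4(i) applies with $m=\lceil\kappa d/L\rceil\le k$ and some fixed $\theta<\theta_*$. In every direction, all bulk words then have projection below $\sqrt{\theta L}$. By (7),
$$0\le Z_k(su)-Z_{k_1}(su)\le k_1e^{s\sqrt{\theta L}}=o(ne^{\beta^2L}).$$
Together with (5), this gives $G_k(su)=\log n+\beta^2L+o(1)$ uniformly.

*Below the threshold.* Choose $\kappa\in((1-\eta)\kappa(\beta),\kappa(\beta))$ with $\kappa\theta_*>1$. Lemma 4(ii) applies with some fixed $\theta>\theta_*$. In the resulting direction $u$, at least $cd/L$ of the high words survive trimming. By (7),
$$G_k(su)\ge\log n+\beta^2L+c'L.$$
Bound $G_k(-su)\ge G_{k_1}(-su)$ by (5), and use (6). Then (2) gives $4\mathcal E\ge(c'-o(1))L$.

**Step 3: part (b), small $k$.** Choose $\theta$ with $\beta\sqrt{2\theta}\ge3+2\beta^2$. Choose $\kappa_1$ just above $1/\theta$, so that $I(\kappa_1\theta)<\kappa_1$. If $k\le\kappa_1d/(2L)$, Lemma 4(ii) gives a direction with
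$$G_k(su)\ge\log n+(2+2\beta^2-o(1))L.$$
Equations (2), (5) and (6) yield $4\mathcal E\ge(2-o(1))L$.

**Step 4: part (b), the remaining range.** Suppose $\kappa_1d/(2L)\le k\le Kd\log L$. Then $k/L\to\infty$. Write $\alpha=k/n=\bar\Phi(t)$ and $\psi=\psi_\alpha(s)$. Here $t=(1+o(1))\sqrt{2L}$, so (3) gives
$$\frac{ke^{st}}{ne^\psi}\to\beta-1.\tag{8}$$

Fix $q=\min(1,(20K)^{-1/2})$. For a unit vector $u$, define a planted law $P_u$ as follows. Independently, each word is *special* with probability $2q\alpha$, and is then Gaussian conditioned on $|\langle u,g\rangle|>t$. The other words are standard Gaussian. The likelihood ratio is
$$\Lambda_u=\prod_j\big[1+q(\mathbf 1\{|\langle u,g_j\rangle|>t\}-2\alpha)\big].$$

*The planted law has a heavier bulk.* Let $m=\lfloor qk/4\rfloor$. Whp under $P_u$, at least $3qk/4$ special words have projection above $t$, and $(1-o(1))n$ words are not special. Lemma 2(i), applied to the latter, gives
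$$N(y)-k-m\ge(1-o(1))n\bar\Phi(y)-k+qk/2\qquad\text{for all }y\le t.$$
Integrate against $se^{sy}$ over $y\le t$. By (4),
$$Z_{k+m}(su)\ge(1-o(1))(ne^\psi+ke^{st})-ke^{st}+\tfrac q2ke^{st}.$$
The same holds for $-u$. Put $c_1=q(\beta-1)/4$. By (8), the event
$$E_u=\{Z_{k+m}(su)\text{ and }Z_{k+m}(-su)\text{ are both at least }(1+c_1)ne^\psi\}$$
has $P_u$-probability $1-o(1)$.

*Second moment.* Let $X=\mathbb E_u[\Lambda_u\mathbf 1_{E_u}]$ with $u$ uniform, so that $\mathbb EX\to1$. For $\rho=|\langle u,u'\rangle|$, summing over the four sign patterns gives
$$\Pr\big[|\langle u,g\rangle|>t,\ |\langle u',g\rangle|>t\big]\le4\bar\Phi\Big(t\sqrt{\tfrac2{1+\rho}}\Big)\le4\alpha e^{-L(1-\rho)/4}.$$
The last step uses $\bar\Phi=\varphi/\lambda$, the monotonicity of $\lambda$, and $t^2\ge L$. Hence $\mathbb E\Lambda_u\Lambda_{u'}\le\exp(4q^2ke^{-L(1-\rho)/4})$.

For large $L$, we have $\Pr[\rho>1-L^{-1/2}]\le e^{-d\log L/5}$. Since $4q^2k\le d\log L/5$,
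$$\mathbb EX^2\le\exp(4ke^{-\sqrt L/4})+1\le e^M,\qquad M:=4ke^{-\sqrt L/4}+\sqrt{k/L}.$$
Note that $M\to\infty$ and $M=o(k/L)$.

*Return to the Gaussian dictionary.* By Lemma 3, whp the dictionary is within distance $4\sqrt M$ of one that lies in some $E_u$. All but $m$ words differ between the two by at most $4\sqrt{M/m}=o(1/s)$. Lemma 1 gives
$$G_k(\pm su)\ge\log n+\psi+\log(1+c_1)-o(1).$$
For a fixed $u'$, Lemma 2(ii) with $\delta=k^{-1/3}$ gives $G_k(\pm su')=\log n+\psi+o(1)$ whp. By (2), $4\mathcal E\ge2\log(1+c_1)-o(1)$. ∎

## D Proofs of auxiliary lemmas

**Proof of Lemma 3.** By Cauchy–Schwarz, $\Pr[X>0]\ge e^{-M}/4$. The distance $D$ to the set $\{X>0\}$ is 1-Lipschitz, so $e^{-M}/4\le\Pr[D=0]\le e^{-(\mathbb ED)^2/2}$. Thus $\mathbb ED<3\sqrt M$ for $M\ge1$, and $\Pr[D\ge4\sqrt M]\le e^{-M/2}$. ∎

**Proof of Lemma 4.** Put $\xi=\kappa\theta$.

(i) If the words of an $m$-set $S$ all have projection at least $\sqrt{\theta L}$, then $\|\sum_Sg_j\|^2/m\ge(1+o(1))\xi d$. For fixed $S$, the left side is $\chi^2_d$. There are at most $(en/m)^m=e^{(\kappa+o(1))d}$ sets. The union bound is $e^{(\kappa-I(\xi)+o(1))d}\to0$.

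(ii) Let $\gamma=(\xi-1)/m$. For a set $T$ of $i$ words, let $P_T$ be the law obtained by adding one common $N(0,\gamma I)$ vector to those words. Its likelihood ratio is
$$\Lambda_T=(1+i\gamma)^{-d/2}\exp\Big(\frac{\gamma\|\sum_Tg_j\|^2}{2(1+i\gamma)}\Big).$$
For $T\subset S$, marginalizing gives $\mathbb E[\Lambda_S\mid(g_j)_{j\in T}]=\Lambda_T$.

Fix $S$ of size $m$. Under $P_S$, each nonempty $T\subset S$ has $\|\sum_Tg_j\|^2=i(1+i\gamma)Y_T$ with $Y_T\sim\chi^2_d$. Therefore
$$\log\Lambda_T=dI(1+i\gamma)+\frac{i\gamma}2(Y_T-d).$$
Choose $\zeta>0$ with $I(\xi)+(\xi-1)\zeta/2<\kappa$. Since $m=o(d)$, whp all the fewer than $2^m$ variables $Y_T$ are at most $(1+\zeta)d$. Convexity gives $I(1+i\gamma)\le(i/m)I(\xi)$. So whp under $P_S$,
$$\Lambda_T\le e^{|T|L}\qquad\text{for every }T\subset S.\tag{9}$$

Under $P_S$, the mean $\bar g$ of the words in $S$ is $N(0,(\xi/m)I)$ and is independent of the deviations $g_j-\bar g$. With $u=\bar g/\|\bar g\|$, the sum $\sum_S\langle u,g_j-\bar g\rangle^2$ is $\chi^2_{m-1}$. So whp
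$$\|\bar g\|^2\ge(1-d^{-1/3})\frac{\xi d}m,\qquad\sum_{j\in S}(\langle u,g_j\rangle-\|\bar g\|)^2\le2m.\tag{10}$$

Let $E_S$ be the event that (9) and (10) hold. Let $X$ be the average of $\Lambda_S\mathbf 1_{E_S}$ over all $m$-sets $S$. Then $\mathbb EX\to1$.

For two sets with intersection $T$, conditioning on the words in $T$ gives
$$\mathbb E[\Lambda_S\Lambda_{S'}\mathbf 1_{E_S}\mathbf 1_{E_{S'}}]\le\mathbb E\big[\Lambda_T^2\mathbf 1\{\Lambda_T\le e^{|T|L}\}\big]\le e^{|T|L}.$$
Two random $m$-sets meet in $i$ words with probability at most $\binom mi(m/n)^i$. Since $e^L=n/d$, we obtain $\mathbb EX^2\le(1+m/d)^m\le e^m$.

By Lemma 3, whp the dictionary is within distance $4\sqrt m$ of one that satisfies (10) for some $S$. Take $u$ from that dictionary, and let $y$ be its value of $\|\bar g\|$. Then $y\ge(1-o(1))\sqrt{\theta L}$, and the actual words satisfy
$$\sum_{j\in S}(\langle u,g_j\rangle-y)^2\le(4+\sqrt2)^2m.$$
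All but $O(m/\sqrt L)$ of them therefore have projection at least $y-L^{1/4}$. ∎

## E Proof of Corollary 2

By Theorem 4, whp there is $c$ with $|G_k-\langle h,v_0\rangle-c|\le\Gamma/4$ on $\mathcal H_s$. Let $p_B$ and $p_B^*$ be the bulk probabilities of the student and the ground truth, each with its own top words removed. Define
$$R_j(p)=\sigma\big(\log(p_j/p_B)-b_j\big)=2\log\max\big(\sqrt{p_j},\,e^{b_j/2}\sqrt{p_B}\big)-2\log\big(e^{b_j/2}\sqrt{p_B}\big).$$
On a misclassified input, some neuron of $f$ differs from the corresponding neuron of $f^*$ by at least $\Gamma$. Accounting for the two anchor errors, $|R_j(p)-R_j(p^*)|\ge\Gamma/2$.

Let $H=\|\sqrt p-\sqrt{p^*}\|_2$, so that $H^2\le D_{\rm KL}(p^*\|p)$. Both $\sqrt{p_j}$ and $\sqrt{p_B}$ are 1-Lipschitz in $\sqrt p$, the latter because it is a minimum of seminorms. Passing from $p^*$ to $p$ therefore changes the argument of each logarithm in the last expression by a relative amount at most $\omega=H/\sqrt{\tau p_b}$.

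If $\omega\le1/2$, then $|R_j(p)-R_j(p^*)|\le8\omega$. Since $\Gamma\le8$, every misclassified input has $\omega\ge\Gamma/16$, and hence KL divergence at least $\tau p_b\Gamma^2/256$. Markov's inequality and $p_{\rm pre}\ge\mu\,p_{\rm DS}$ give the bound. ∎
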